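# How Fast Can a Posterior Sample Drift in Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning (PSRL) holds one sampled model for a whole episode, but many practical methods let the sample drift while the agent acts. We determine how much drift exploration can tolerate when $d$ mean rewards have Gaussian priors. For fixed $d$ and any nondegenerate Gaussian drift, the worst-case Bayesian regret over $K$ episodes is $K^{\max\{1/2,\,1-v\}+o(1)}$, where $v$ is the value of an explicit quadratic program. For Langevin dynamics over long episodes, $\sqrt K$ regret survives exactly when an episode lasts at most two relaxation times. For large $d$, the tolerable drift shrinks to order $1/\sqrt{d\log K}$. Slower drift keeps the $\tilde O(H\sqrt{dK})$ bound of PSRL at horizon $H$, and faster drift can make regret nearly linear.

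## 1 Introduction

We study an agent that explores a Markov decision process (MDP) by acting optimally for a model drawn from its posterior. PSRL draws one model per episode (Strens, 2000). Osband & Van Roy (2017) explain its efficiency through *stochastic optimism*: the sampled optimal value is, in distribution, at least as promising as the true one. Their paper ends with a warning against drawing a new sample at every step.

Existing theory covers these two extremes. Regret bounds for PSRL, from Osband et al. (2013) to the minimax bound of Goo & Hong (2026), keep the sample fixed through the episode. Xu et al. (2024) resample at random times, but hold the sample in between and match the planning horizon to the holding time. At the other extreme, independent resampling at every step can take exponentially long to learn (Russo et al., 2018). Dimakopoulou & Van Roy (2018) call the missing property *commitment*, and secure it by fixing a random seed.

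Practice often lies in between. Van Hoof et al. (2017) move policy parameters within an episode by an autoregression that preserves their distribution. Langevin methods keep perturbing a value function while the agent uses it (Dwaracherla & Van Roy, 2020; Ishfaq et al., 2024). We ask how fast the sample may move, granting that it is an exact posterior draw at every moment. We know of no earlier regret bound, upper or lower, in terms of this speed.

We give two sharp answers. Theorem 1 finds the regret exponent for a fixed number of unknown rewards. Theorems 2 and 3 find the critical speed, up to constants, when that number is large. We then show that no fixed speed preserves a $\sqrt K$ bound polynomial in the number of states, and that sampled transitions are more fragile than sampled rewards.

Every agent we study is stochastically optimistic in every period, so that property cannot separate the efficient ones from the rest. What separates them is whether a plan still looks good after it has been chosen.

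## 2 Problem formulation

The MDP has $S$ states, $A$ actions and a known initial distribution. In each episode the agent takes $H\ge2$ decisions and then collects a terminal reward that depends on its final state. A *site* is a state-action pair or a final state. A visit to site $x$ pays $r^*(x)$ plus independent $N(0,1)$ noise.

The means $r^*(x)$ have independent Gaussian priors with variances at most one. Only $d\ge1$ sites have positive variance, and we call them unknown. Transitions are known, except in Section 6.2 and Appendix A. That appendix extends our upper bounds to unknown transitions that are sampled once per episode.

Let $\hat r$ and $\sigma$ be the posterior means and standard deviations at the start of an episode. A *seed* $z\in\mathbb R^d$ specifies the rewards $\hat r(x)+\sigma(x)z(x)$. Let $\mu^z$ be a policy that is optimal for these rewards from every state and period, with any fixed rule for ties.

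> **Algorithm 1: Drifting PSRL**
>
> **Input:** a prior and an $H\times H$ correlation matrix $R$. In each episode:
> 1. Independently for each unknown site $x$, draw $(Z_1(x),\dots,Z_H(x))\sim N(0,R)$.
> 2. For $h=1,\dots,H$, take action $\mu^{Z_h}(s_h,h)$.
> 3. Update the posterior.

The seeds determine a policy for the episode. Its regret is the optimal value of the true MDP minus the value of this policy. We write $\mathrm{BayesRegret}(K)$ for the expected sum over $K$ episodes, and set $L=\log(4dK)$.

### 2.1 Relating kinds of drift

PSRL is the case where every entry of $R$ is one. Our main example is *Langevin drift of speed $\tau$*:
$$R_{hh'}=\rho^{|h-h'|},\qquad \rho=e^{-\tau/(H-1)}.$$
This is the stationary Langevin diffusion of the standardized posterior, run for $\tau$ relaxation times per episode.

Drift differs from the Gaussian PSRL of Osband & Van Roy (2017). That algorithm uses different noise in different periods, but plans once with all of it in view.

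## 3 Drift as repeated replanning

Fix an episode and condition on the history before it. For a policy $\pi$, let $\Gamma^\pi\ge0$ be its shortfall from the optimal value under $\hat r$. Let $g^\pi(x)$ be $\sigma(x)$ times its expected number of visits to $x$, so that $g^\pi\ge0$ and $\|g^\pi\|_1\le H+1$. Measured from the optimal value under $\hat r$, the value of $\pi$ and the optimal value under seed $z$ are
$$U(\pi,z)=\langle g^\pi,z\rangle-\Gamma^\pi,\qquad W(z)=\max_\pi U(\pi,z).$$

The function $W$ is convex and coordinatewise nondecreasing, with $W(0)=0$ and $W(z)\le(H+1)\|z\|$. Abeille & Lazaric (2017) use such convexity in linear bandits. For a standard Gaussian $Z$ and $\epsilon\ge0$, put $w_\epsilon=\mathbb E\,W((1+\epsilon)Z)$. Convexity gives $0\le(1+\epsilon)w_0\le w_\epsilon$.

Let $\pi_h$ be the agent's *plan* at period $h$. It follows the seeds $Z_1,\dots,Z_h$ in the first $h$ periods and keeps $Z_h$ afterwards. The executed policy is $\pi_H$. The true rewards correspond to an independent standard Gaussian seed, so the expected regret of the episode is
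$$\Delta=w_0+\mathbb E\,\Gamma^{\pi_H}.\tag{1}$$
By the principle of optimality,
$$U(\pi_h,Z_h)\ge U(\pi,Z_h)\quad\text{whenever $\pi$ agrees with $\pi_h$ before period $h$.}\tag{2}$$

We measure the exploration in the episode by
$$I=\mathbb E\big[\langle g^{\pi_H},Z_H\rangle^2\big].$$
For PSRL, $U(\pi_H,Z_H)=W(Z_H)$, so (1) gives $\Delta\le\sqrt I$. A standard counting argument then bounds the regret (Russo & Van Roy, 2014). That argument holds for every drift.

**Lemma 1 (Total exploration).** *If $I_k$ is the value of $I$ in episode $k$, then $\sum_{k\le K}\mathbb E I_k\le5(H+1)^2dL^2$.*

*Proof.* The norm $\|g^{\pi_H}\|_1$ is the conditional mean of the sum of $\sigma$ along the trajectory. The square of that sum is at most $(H+1)^2\sum_{x\text{ visited}}\sigma(x)^2$. In the $j$th episode that visits $x$, we have $\sigma(x)^2\le1/j$. Summing over episodes gives
$$\sum_k\mathbb E\|g^{\pi_H}\|_1^2\le(H+1)^2dL.$$
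Finally,
$$\langle g^{\pi_H},Z_H\rangle^2\le4L\|g^{\pi_H}\|_1^2+(H+1)^2\big(\|Z_H\|_\infty^2-4L\big)_+,$$
and the positive part has mean at most $4de^{-2L}\le1/K$. ∎

## 4 The exact price of drift

Let $\zeta=(\zeta_1,\dots,\zeta_H)\sim N(0,R)$ be the path of one seed coordinate.

**Definition 1 (Persistence).** The persistence of $R$ is
$$v=\min_{c_1,\dots,c_{H-1}\ge0}\ \mathrm{Var}\Big(\zeta_1+\sum_{h<H}c_h(\zeta_{h+1}-\zeta_h)\Big).\tag{3}$$
We call $R$ *nondegenerate* if $\mathbb P(\zeta_1\le\dots\le\zeta_H)>0$.

The minimum is attained because a finitely generated cone is closed. Every nonsingular $R$ is nondegenerate, as is the matrix of PSRL.

**Theorem 1 (Persistence sets the exponent).**

*(a) Let $R$ be nondegenerate, $0<\beta\le1/2$ and $\beta<v$. There is a constant $C$, depending only on $(R,\beta,d)$, such that for every MDP and prior,*
$$\mathrm{BayesRegret}(K)\le CK^{1-\beta}L.$$

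*(b) For every $R$ and $\beta>v$, there is a fixed MDP with one unknown reward, whose prior is $N(0,1)$, such that $\mathrm{BayesRegret}(K)\ge K^{1-\beta}$ for all large $K$.*

Every algorithm has worst-case regret $\Omega(\sqrt K)$, by the usual choice between a known reward of $0$ and an unknown one with prior $N(0,1/K)$. So for fixed $d$ and nondegenerate $R$, the worst-case exponent is exactly
$$\max\{1/2,\ 1-v\}.$$
When $v=0$, the upper bound $O(K)$ follows from Lemma 2 below.

Table 1 gives three examples, verified in Appendix B. The variables $\xi,\xi',\xi_h$ are independent standard Gaussians.

| Drift | Persistence $v$ | Exponent $1/2$ for all $H$ iff |
|---|---|---|
| Langevin, speed $\tau$ | $\big(1+(H-1)\tanh\frac{\tau}{2(H-1)}\big)^{-1}$, decreasing to $\frac2{2+\tau}$ | $\tau\le2$ |
| Rotation: $\zeta_h=\xi\cos t_h+\xi'\sin t_h$, with $t_h=\frac{h-1}{H-1}\omega$ and $0<\omega\le\frac\pi2$ | $\cos^2\frac{t_{H-1}+t_H}2$ | $\omega\le\pi/4$ |
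| Jitter: $\zeta_h=\sqrt a\,\xi+\sqrt{1-a}\,\xi_h$ | $a+(1-a)/H$ | $a\ge1/2$ |

*Table 1: Three ways to move an exact posterior sample.*

### 4.1 A rising sample is never disappointed

We prove part (a) in three steps. The first compares the regret under any drift with $w_\epsilon$.

**Lemma 2 (Regret under any drift).** *For $0<\epsilon\le1$, we have $\Delta\le(4/\epsilon)^Hw_\epsilon$.*

*Proof.* Let $\pi_h^0$ follow the agent for $h$ periods and $\mu^0$ afterwards. Put $G_h=\Gamma^{\pi^0_h}$, so that $G_0=0$, $G_h\le\Gamma^{\pi_h}$ and $G_H=\Gamma^{\pi_H}$. By (2),
$$U(\pi_h,Z_h)\ge U(\pi^0_{h-1},Z_h)=-U(\pi^0_{h-1},-Z_h)-2G_{h-1}\ge-W(-Z_h)-2G_{h-1}.$$
Also,
$$W((1+\epsilon)Z_h)\ge U(\pi_h,(1+\epsilon)Z_h)\ge(1+\epsilon)U(\pi_h,Z_h)+\epsilon G_h.$$
Taking expectations gives $\epsilon\,\mathbb EG_h\le2w_\epsilon+4\,\mathbb EG_{h-1}$. Thus $w_\epsilon+\mathbb EG_h$ grows by a factor of at most $4/\epsilon$ per period. Now apply (1). ∎

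The second step charges regret to lucky samples, as in analyses of Thompson sampling (Agrawal & Goyal, 2013). Here a lucky sample starts high and never falls. Let
$$\chi(u)=\mathbb P(u\le\zeta_1\le\dots\le\zeta_H).$$

**Lemma 3 (Rising seeds explore).** *For every $z\ge0$, we have $W(z)^2\prod_x\chi(z(x))\le I$.*

*Proof.* The product is the probability that $z\le Z_1\le\dots\le Z_H$ coordinatewise. On this event, $g^\pi\ge0$ and (2) give
$$0\le W(z)\le U(\pi_1,Z_1)\le U(\pi_1,Z_2)\le U(\pi_2,Z_2)\le\dots\le U(\pi_H,Z_H)\le\langle g^{\pi_H},Z_H\rangle.\qquad∎$$

The third step estimates $\chi$. The chance that a Gaussian path stays high is governed by its least variable weighted average (Adler et al., 2014). Persistence is the analogue for paths that must also rise.

**Lemma 4 (Probability of rising).** *If $R$ is nondegenerate and $0<v'<v$, there is $\kappa>0$ with $\chi(u)\ge\kappa e^{-u^2/(2v')}$ for all $u\ge0$.*

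*Proof.* Write $\zeta_h=\langle e_h,\xi\rangle$ with unit vectors $e_h$ and a standard Gaussian vector $\xi$. Let $a=e_1+\sum_h c_h(e_{h+1}-e_h)$ attain (3). The first-order conditions give $\langle a,e_{h+1}-e_h\rangle\ge0$, with equality when $c_h>0$. Hence $\langle a,e_1\rangle=\|a\|^2=v$.

Choose a set $B$ of positive probability on which the path is nondecreasing and $\|\xi\|\le b$ for some $b$. Translate $B$ by $y=(u+b)a/v$. On the translated set, the path is nondecreasing and $\zeta_1\ge u$. Therefore
$$\chi(u)\ge\mathbb P(\xi\in B)\,e^{-\|y\|^2/2-b\|y\|}.$$
Since $\|y\|^2=(u+b)^2/v$, the claim follows. ∎

*Proof of Theorem 1(a).* Fix $v'\in(\beta,v)$ and $\epsilon\in(0,1]$ with $(1+\epsilon)^2\beta<v'$. Write $|z|$ for the coordinatewise absolute value. Lemmas 3 and 4 give
$$W(|z|)\le\kappa^{-d/2}\sqrt I\,e^{\|z\|^2/(4v')}.$$
We also have $W(|z|)\le(H+1)\|z\|$. The geometric mean of these bounds, with weights $2\beta$ and $1-2\beta$, gives
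$$W(z)\le W(|z|)\le CI^\beta(1+\|z\|)\,e^{\beta\|z\|^2/(2v')}.$$
By the choice of $\epsilon$, the right side is integrable at $z=(1+\epsilon)Z$. Lemma 2 then gives, with a new constant,
$$\Delta\le CI^\beta.\tag{4}$$
By Hölder's inequality, $\sum_k\mathbb EI_k^\beta\le K^{1-\beta}(\sum_k\mathbb EI_k)^\beta$. Lemma 1 completes the proof. ∎

### 4.2 A ladder punishes every fall

A rising sample may seem more than exploration needs. We now build an MDP in which the agent stakes nearly all of its optimism, so that any appreciable fall makes it give up.

*Proof of Theorem 1(b).* Fix $v'\in(v,\beta)$ and let $c$ attain (3). Choose $\delta\in(0,1)$ and then an integer $J$ such that
$$\frac{1-2\delta\|c\|_1}{1+\delta}>\sqrt{v/v'},\qquad J\delta>3/\sqrt{v'}.\tag{5}$$
For $j=0,\dots,J$, define stakes $b_j=2^{j-J}$ and fees $\gamma_j=2^{-j}b_0\delta/H$.

The state records the period and a level, which starts at $0$. In each period the agent may quit to a sink that pays nothing. Otherwise it moves to any level $j$ at least as high as its current one and pays $\gamma_j$. Choosing level $j$ in period $H$ *completes* the ladder. The agent then pays a further $b_jj\delta$ and, with probability $b_j$, ends at a site with unknown mean $\theta$. Otherwise it ends at the sink.

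Let $\theta_h$ be the sampled value of $\theta$ in period $h$. Fees are positive and decrease with the level. So an optimal plan either quits at once or moves at once to its final level $j$, for a value of
$$b_j(\theta_h-j\delta)-(H-h+1)\gamma_j.$$
If the agent chooses level $j$, this value is nonnegative, so $\theta_h\ge j\delta$. If also $j<J$, then $\theta_h\le(j+2)\delta$, since otherwise level $j+1$ would be better. Completion therefore requires either $\max_h\theta_h\ge J\delta$, or
$$\theta_1\ge0\quad\text{and}\quad\theta_{h+1}\ge\theta_h-2\delta\ \text{ for all }h<H.$$
The second alternative implies
$$\theta_1+\sum_hc_h(\theta_{h+1}-\theta_h)\ge-2\delta\|c\|_1.\tag{6}$$

Condition on a true value $\theta\in[-2,-1]$ and on the sequence of observations the unknown site would produce. The posterior mean $\hat\theta_n$ after $n$ observations converges to $\theta$ almost surely. At count $n$, the left side of (6) is $N(\hat\theta_n,v/(n+1))$. Put $\alpha=(|\theta|+\delta)^2/2$. By (5) and Gaussian tail bounds, the probability of completion is at most $e^{-\alpha n/v'}$ for all large $n$.

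Let $N=\lceil v'\log(2K)/\alpha\rceil$. The count grows by at most one per episode. So for large $K$, with probability at least $1/2$ it stays at most $N$ through all $K$ episodes.

The agent enters the ladder whenever $\theta_1>\delta$. Uniformly over counts $n\le N$, this has probability at least $e^{-(1+o(1))\alpha N}=K^{-v'-o(1)}$. Since $\theta<0$, each entry incurs regret at least $\gamma_J$. The conditional expected regret is thus at least $K^{1-v'-o(1)}$. By Fatou's lemma, $\mathrm{BayesRegret}(K)/K^{1-\beta}\to\infty$. ∎

## 5 From constant speed to $1/\sqrt d$

The constant in Theorem 1(a) is exponential in $d$, because every coordinate must rise together. We now find the speeds at which this cost can be avoided.

### 5.1 Slow drift is as good as none

**Theorem 2 (Safe speed).** *For Langevin drift with $\tau\le\dfrac1{13(\sqrt{dL}+L)}$, and for every MDP and prior,*
$$\mathrm{BayesRegret}(K)\le7(H+1)L\sqrt{dK}.$$

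The noise in a Langevin step does not change the expected value of the current plan. Only the contraction toward zero does. We compare that contraction with a small dilation of the seed, which a Gaussian distribution barely notices.

**Lemma 5 (Dilation).** *If $\epsilon=1/(5(\sqrt{dL}+L))$, then $w_\epsilon\le2w_0+2(H+1)/\sqrt K$.*

*Proof.* Replace $W(z)$ by $\bar W(z)=W(z)-\langle g^{\mu^0},z\rangle$. This changes neither expectation, and $0\le\bar W(z)\le2(H+1)\|z\|$.

At the point $(1+\epsilon)z$, the log density ratio of $(1+\epsilon)Z$ to $Z$ is
$$(\epsilon+\epsilon^2/2)\|z\|^2-d\log(1+\epsilon)\le(\epsilon+\epsilon^2/2)(\|z\|^2-d)+d\epsilon^2.$$
When $\|z\|^2\le d+2\sqrt{dL}+2L$, this is at most $3/5+1/25<\log2$. Such points contribute at most $2w_0$ to $w_\epsilon$.

The remaining points have probability at most $e^{-L}$ (Laurent & Massart, 2000, Lemma 1). By Cauchy–Schwarz, they contribute at most $4(H+1)\sqrt{de^{-L}}=2(H+1)/\sqrt K$. ∎

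*Proof of Theorem 2.* Take $\epsilon$ from Lemma 5. Let $u_h=\mathbb E\,U(\pi_h,Z_h)$ and $f_h=\mathbb E\langle g^{\pi_h},Z_h\rangle$, so that $u_1=w_0$.

The plan $\pi_h$ depends only on $Z_1,\dots,Z_h$. Given these seeds, $Z_{h+1}$ has mean $\rho Z_h$. By (2),
$$u_{h+1}\ge\mathbb E\,U(\pi_h,Z_{h+1})=u_h-(1-\rho)f_h.$$
Evaluating the same plan at the dilated seed gives
$$w_\epsilon\ge\mathbb E\,U(\pi_h,(1+\epsilon)Z_h)=u_h+\epsilon f_h.$$
Eliminating $f_h$, we obtain
$$w_\epsilon-u_{h+1}\le\Big(1+\frac{1-\rho}\epsilon\Big)(w_\epsilon-u_h).$$
Since $(H-1)(1-\rho)\le\tau$ and $e^{\tau/\epsilon}\le e^{5/13}<3/2$,
$$w_0-u_H\le(e^{\tau/\epsilon}-1)(w_\epsilon-w_0)\le\frac{w_0}2+\frac{H+1}{\sqrt K}.$$

By (1), $\Delta=w_0-u_H+f_H$ and $w_0\le\Delta$. Also $f_H\le\sqrt I$. Therefore
$$\Delta\le2\sqrt I+2(H+1)/\sqrt K.\tag{7}$$
Sum over episodes, and apply Cauchy–Schwarz and Lemma 1. ∎

Apart from its last term, (7) is twice the bound $\Delta\le\sqrt I$ for PSRL.

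### 5.2 Faster drift meets the optimizer's curse

**Theorem 3 (The safe speed is sharp).** *Consider Langevin drift with $202L/d\le\tau\le1$, and put $\lambda=\tau\sqrt{dL}$. There is an MDP with $d$ unknown rewards, each with prior $N(0,1)$, such that*
$$\mathrm{BayesRegret}(K)\ge\frac{c_0K}{\sqrt d}\,(4dK)^{-20/\lambda},$$
*where $c_0>0$ is universal.*

To compare the two theorems, suppose $L^3\le d\le K^{o(1)}$. If $\lambda\le1/26$, the regret is always $\tilde O(H\sqrt{dK})$. If $\lambda\ge202$, it can exceed $K^{0.9}$, and the exponent tends to one as $\lambda$ grows. The critical speed is therefore of order $1/\sqrt{d\log K}$, including the logarithm.

For fixed $\tau\le1$, Theorem 3 gives regret $\Omega(K/\sqrt d)$ whenever $K\le e^{d\tau^2/202}/(4d)$. The exponential constant in Theorem 1(a) is thus unavoidable.

The mechanism is the optimizer's curse (Smith & Winkler, 2006). A plan fitted to $d$ random coordinates looks about $\sqrt d$ standard deviations better than its mean. Drift removes a fraction $\tau$ of that advantage, and the agent abandons the plan.

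**Lemma 6 (Stalling).** *Suppose that, while the posterior equals the prior, an episode's policy visits nothing unknown and has value at most zero with probability at least $1-1/(2K)$. Then $\mathrm{BayesRegret}(K)\ge\frac K2\mathbb EV^*$, where $V^*$ is the true optimal value.*

*Proof.* Draw the agent's randomness for all episodes in advance. With probability at least $1/2$, all $K$ draws give such a policy under the prior. This event is independent of the true MDP. On it, the posterior never changes and the regret is at least $KV^*$. Off it, the regret is nonnegative. ∎

*Proof of Theorem 3.* Set
$$s=1-e^{-\tau}\ge\tau/2,\qquad y_0=1/\sqrt{2\pi},\qquad\delta=sy_0/4,\qquad J=\big\lceil\sqrt{2L/d}\,/\delta\big\rceil.$$
For $j=0,\dots,J$, let $y_j=y_0+j\delta$ and $b_j=2^{j-J}$. The unknown sites are $d$ final states with means $\theta_1,\dots,\theta_d$.

In period 1 the agent either quits, or pays a small fee $\gamma>0$ to choose a set $T\subseteq\{1,\dots,d\}$ and a level $j$. It has no further choice until period $H$, when it either quits or completes its plan. Completion costs $b_jy_j$. It leads to each site of $T$ with probability $b_j/d$, and otherwise to the sink. Its value is
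$$b_j\Big(\frac1d\sum_{i\in T}\theta_i-y_j\Big).$$

Suppose the posterior equals the prior, and let $Y=\frac1d\sum_iZ_1(i)_+$. An agent that enters almost surely chooses $T=\{i:Z_1(i)>0\}$. As in Section 4.2, its level satisfies $Y\ge y_j$, and $Y\le y_j+2\delta$ unless $j=J$. We bound the probability of completion in two cases.

*Case $j=J$.* The variable $Y$ has mean $y_0$ and is $d^{-1/2}$-Lipschitz in $Z_1$. Gaussian concentration gives $\mathbb P(Y\ge y_J)\le e^{-dJ^2\delta^2/2}\le e^{-L}$.

*Case $j<J$.* Completion requires $Y'=\frac1d\sum_{i\in T}Z_H(i)\ge Y-2\delta$. Given $Z_1$, the variable $Y'$ is Gaussian with mean $(1-s)Y$ and variance at most $2s/d$. It must exceed its mean by $sY-2\delta\ge sy_0/2$. This has probability at most $e^{-sd/(32\pi)}\le e^{-L}$, since $\tau d\ge202L>64\pi L$.

The total is at most $2e^{-L}\le1/(2K)$, so Lemma 6 applies.

Using level $0$ shows that $\mathbb EV^*\ge2^{-J}\,\mathbb E(Y-y_0)_+-\gamma$. Choose $\gamma$ to be half of the first term. The centered variable $Y-y_0$ has second moment $\Theta(1/d)$ and fourth moment $O(1/d^2)$. Hölder's inequality then gives $\mathbb E(Y-y_0)_+=\frac12\mathbb E|Y-y_0|=\Omega(1/\sqrt d)$. Finally, $J\le1+16\sqrt\pi L/\lambda$, so $2^{-J}\ge\frac12e^{-20L/\lambda}$. ∎

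## 6 Some shortcomings of drift in small MDPs

The MDP of Theorem 3 needs exponentially many states to remember $T$. Drift of constant speed also fails in small MDPs.

Both examples below begin with a *corridor* of $m$ decisions. At each one, the agent either quits or pays a fee $\gamma$ to advance. Leaving the corridor costs a further price and leads to a subproblem that contains everything unknown. Let $G$ be the optimal value of the subproblem minus the price, and take $\gamma=\mathbb E[G_+]/(2m)$.

The agent advances only if its current sample has $G\ge0$. Also $V^*\ge G_+-m\gamma$. By Lemma 6,
$$\mathbb P(G\ge0\text{ in all $m$ prior samples})\le\frac1{2K}\quad\Longrightarrow\quad\mathrm{BayesRegret}(K)\ge\frac K4\,\mathbb E[G_+].\tag{8}$$

### 6.1 Logarithmically many states are enough

**Theorem 4 (No polynomial tabular bound).** *Suppose every off-diagonal entry of $R$ is less than one, and let $\beta>1/(H-1)$. For all large $K$, there is an MDP with two actions and $O(\log K)$ states such that $\mathrm{BayesRegret}(K)\ge K^{1-\beta}$.*

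So for $H\ge4$, no fixed speed $\tau>0$ admits a bound $\tilde O(\mathrm{poly}(S,A,H)\sqrt K)$.

*Proof.* Take $m=H-1$. The subproblem adapts the first example of Osband & Van Roy (2017). It moves uniformly to one of $N$ states. Each offers a known reward of $0$ and an unknown reward with prior $N(-t,1)$.

Let $X_h=(\zeta_h-t)_+$ and $\bar X=\frac1m\sum_{h\le m}X_h$. For $h\ne h'$,
$$X_hX_{h'}\le\Big(\frac{\zeta_h+\zeta_{h'}}2-t\Big)_+^2.$$
The Gaussian average on the right has variance less than one. Hence $\mathbb E[X_hX_{h'}]=o(\mathrm{Var}\,X_1)$ as $t\to\infty$, and we can fix $t$ with $\mathrm{Var}\,\bar X<\beta\,\mathrm{Var}\,X_1$.

Let $\Lambda(s)$ and $\bar\Lambda(s)$ be the Cramér rate functions of $X_1$ and $\bar X$ at distance $s$ above their common mean. As $s\downarrow0$, each is asymptotic to $s^2$ divided by twice the corresponding variance. Fix $s>0$ with $\Lambda(s)<\beta\bar\Lambda(s)$. Set the price to $\mathbb EX_1+s$, and take $N=\lceil\log(2K)/\bar\Lambda(s)\rceil$.

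If $G\ge0$ in all $m$ samples, then an average of $N$ independent copies of $\bar X$ exceeds its mean by at least $s$. By Chernoff's bound, this has probability at most $1/(2K)$. Cramér's theorem and the continuity of $\Lambda$ give
$$\mathbb E[G_+]\ge e^{-N(\Lambda(s)+o(1))}=K^{-\Lambda(s)/\bar\Lambda(s)-o(1)}.$$
Now apply (8). ∎

### 6.2 Transitions should be held fixed

Values are convex in the rewards, but they can be concave in a transition probability. Suppose all rewards are known, and $d$ transition probabilities have independent uniform priors. These are Dirichlet$(1,1)$ rows. Let their samples drift through the posterior quantiles $\Phi(Z_h(i))$, where $\Phi$ is the normal distribution function.

**Theorem 5 (Drifting transitions).** *Let $H\ge3$ and let $R$ be nonsingular. For all large $K$, there is such an MDP with $H+d$ states and two actions for which*
$$\mathrm{BayesRegret}(K)\ge c_1K^{1-(1+2/d)/(H-2)},$$
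*where $c_1>0$ depends only on $R$ and $d$.*

The exponent does not depend on $R$. For $H\ge9$, one drifting probability rules out $\sqrt K$ regret at every fixed speed $\tau>0$.

*Proof.* Take $m=H-2$. The subproblem moves uniformly to one of $d$ states, each with a single available action. State $i$ stays in place with unknown probability $p_i$, and otherwise moves to a prize state. The prize state moves to the sink. Ending at the prize pays one.

Two transitions remain, so state $i$ is worth $p_i(1-p_i)$. With price $1/4-\eta^2$,
$$G=\eta^2-\frac1d\sum_i(p_i-1/2)^2.$$
For small $\eta$, the event $\max_i|p_i-1/2|\le\eta/2$ gives $\mathbb E[G_+]\ge\frac34\eta^{d+2}$.

If $G\ge0$ in all $m$ samples, then $dm$ sampled probabilities lie within $\eta\sqrt d$ of $1/2$. Their joint density is bounded near that point, so this has probability at most $C\eta^{dm}$. Take $\eta=(2CK)^{-1/(dm)}$ and apply (8). ∎

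## 7 Conclusion

Exact posterior samples do not ensure efficient exploration if they move during an episode. With few unknown rewards, the persistence of the motion determines the regret exponent. With many, Langevin drift must be of order $1/\sqrt{d\log K}$ per episode or slower, and drift a constant factor below that level costs little. A sampler that mixes well is far faster than this, which gives a quantitative reason to act on a frozen copy of its state.

Our upper bounds assume Gaussian reward priors, fresh seeds in each episode and posterior updates between episodes. The critical speed is sharp in the number of unknown rewards. Its exact order in the number of states remains open.

## References

- Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. *AISTATS*, 2017.
- Adler, R., Moldavskaya, E. and Samorodnitsky, G. On the existence of paths between points in high level excursion sets of Gaussian random fields. *Annals of Probability*, 2014.
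- Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- Dimakopoulou, M. and Van Roy, B. Coordinated exploration in concurrent reinforcement learning. *ICML*, 2018.
- Dwaracherla, V. and Van Roy, B. Langevin DQN. arXiv:2002.07282, 2020.
- Goo, T. and Hong, K. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- Ishfaq, H. et al. Provable and practical: efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*, 2024.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- Osband, I., Russo, D. and Van Roy, B. (More) efficient reinforcement learning via posterior sampling. *NIPS*, 2013.
- Osband, I. and Van Roy, B. Why is posterior sampling better than optimism for reinforcement learning? *ICML*, 2017.
- Russo, D. and Van Roy, B. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
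- Russo, D., Van Roy, B., Kazerouni, A., Osband, I. and Wen, Z. A tutorial on Thompson sampling. *Foundations and Trends in Machine Learning*, 2018.
- Smith, J. and Winkler, R. The optimizer's curse: skepticism and postdecision surprise in decision analysis. *Management Science*, 2006.
- Strens, M. A Bayesian framework for reinforcement learning. *ICML*, 2000.
- van Hoof, H., Tanneberg, D. and Peters, J. Generalized exploration in policy search. *Machine Learning*, 2017.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
- Xu, W., Dong, S. and Van Roy, B. Posterior sampling for continuing environments. *RLC*, 2024.

# Appendices

## A Unknown transitions that are held fixed

Let the transitions have any prior independent of the rewards, and let all prior reward means lie in $[-1,1]$. In each episode the agent draws one kernel $\tilde P$ from its posterior and plans with it throughout, while the rewards drift.

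**Proposition 1.** *Theorem 2 holds with an additional term $\tilde O(H^2S\sqrt{AK})$. Theorem 1(a) holds up to logarithmic factors, with $C$ depending also on $S$ and $A$.*

*Proof.* Given the history, transitions and rewards remain independent, and $\tilde P$ has the law of the true kernel $P^*$. The expected regret of an episode is therefore the sum of two terms. The first is $\mathbb E\Delta$, with $\Delta$ computed as if $\tilde P$ were known. The second is the expected difference in the value of $\pi_H$ between $(\tilde P,\hat r)$ and $(P^*,\hat r)$.

Let $D$ be the total variation distance between the trajectory laws of $\pi_H$ under these two kernels. By Jensen's inequality, $\mathbb E\|\hat r\|_\infty^2\le\mathbb E\|r^*\|_\infty^2=O(L)$. So the second term is at most
$$2(H+1)\,\mathbb E[\|\hat r\|_\infty D]=\tilde O(H)\sqrt{\mathbb ED^2}.$$

The first term obeys (4) or (7), with $g$ computed under $\tilde P$. Changing the kernel changes $\|g^{\pi_H}\|_1$ by at most $(H+1)D$. The proof of Lemma 1 thus gives
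$$\sum_k\mathbb EI_k=\tilde O\Big(H^2d+H^2\sum_k\mathbb ED_k^2\Big).$$

It remains to bound $D$. By coupling, it is at most the expected sum of $\|\tilde P(x)-P^*(x)\|_1$ along the true trajectory. An empirical distribution of $n$ samples on $S$ points has $L_1$ error above $\varepsilon$ with probability at most $2^Se^{-n\varepsilon^2/2}$ (Weissman et al., 2003). Apply this to $P^*$, with a union bound over pairs and counts. The same bound holds for $\tilde P$, by equality of the conditional laws. In each episode, outside an event of probability $O(1/K)$,
$$\|\tilde P(x)-P^*(x)\|_1^2=\tilde O\big(S/(1+n(x))\big)\quad\text{for every pair }x,$$
where $n(x)$ is its visit count. The counting argument of Lemma 1 gives $\sum_k\mathbb ED_k^2=\tilde O(H^2S^2A)$. Summing the two terms with Hölder's inequality proves both claims. ∎

## B Calculations for Table 1

Let $X$ be a combination allowed in (3). By convexity, $X$ is optimal if $\mathrm{Cov}(X,\zeta_h)$ is nondecreasing in $h$ and $\mathrm{Cov}(X,\zeta_1)=\mathrm{Var}\,X$. Every convex combination of the $\zeta_h$ is allowed, and it is optimal if this covariance is constant.

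**Langevin.** The sum with weights $(1,1-\rho,\dots,1-\rho,1)$ has covariance $1+\rho$ with every $\zeta_h$. Normalizing gives $1/v=1+(H-1)\frac{1-\rho}{1+\rho}$, which is the stated formula.

**Jitter.** The plain average has covariance $a+(1-a)/H$ with every $\zeta_h$.

**Rotation.** Put $t=(t_{H-1}+t_H)/2$ and $X=\cos t\,(\xi\cos t+\xi'\sin t)$. Then $X-\zeta_1$ is a positive multiple of $\zeta_H-\zeta_{H-1}$. The covariance $\cos t\cos(t_h-t)$ is nondecreasing and starts at $\mathrm{Var}\,X=\cos^2t$.

The first two drifts are either nonsingular or constant in time, so they are nondegenerate. The rotation is nondegenerate because its path increases whenever the angle of $(\xi,\xi')$ lies in $(\omega,\pi)$.
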